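\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\MIN}{\mathsf{MIN}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Unsafe faces of minimum-coordinate elimination:\\
circuit universality and the complexity of $k$-step safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
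Minimum-coordinate elimination attempts to minimize a strictly convex
quadratic on a simplex by repeatedly discarding a most negative
coordinate of the affine minimizer. Kosachev proved that safety of the
first deletion for all linear terms can be tested in polynomial time,
while safety of all deletions is coNP-complete. We show how far the
polynomial test extends. For every Boolean circuit we construct a
rational positive definite matrix, of order linear in the circuit size,
whose unsafe faces are exactly those obtained by deleting an accepted
set of inputs. We also decide safety of the first $k$ deletions, for
every rational positive definite matrix of order $n$ and encoding length
$L$, in time $n^{k-1}L^{O(1)}$. The problem is P-complete for each fixed
$k$, and its complement is W[P]-complete with parameter $k$. Under the
Strong Exponential Time Hypothesis, time $O(n^{k-1-\eta})$ is impossible
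for $k\ge4$ and $\eta>0$. A variant of the construction hides the unsafe
faces from every run that starts on the full simplex. It follows that
recognizing the matrices that are correct from the full simplex, but not
from every face, is DP-complete.
\end{abstract}

\section{Introduction}
One can try to project a point onto a simplex by projecting onto the
affine hull, discarding a vertex of most negative weight, and repeating.
Kosachev~\cite{K} asked for which simplices this works at every query
point. That paper settles the two ends of the question: the first
deletion can be certified in polynomial time, and certifying all
deletions is coNP-complete. It also gives a five-vertex simplex on which
the rule always works, although it can fail when started on a facet.
We study how far these results can be pushed. The answers come from one
construction, which lets an arbitrary Boolean circuit prescribe the
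faces on which the rule can err.

\subsection{The rule and its safety properties}
Let $P$ be a set of $n$ indices, and let $A\in\RR^{P\times P}$ be
symmetric positive definite (SPD). For $b\in\RR^P$ put
$f_b(x)=\frac12x\T Ax-b\T x$. A \emph{face} is a nonempty $J\subseteq P$.
Its codimension is $|P\setminus J|$, and
\[
 \Delta_J=\{x\ge0:\ \ee\T x=1,\ x_{P\setminus J}=0\}.
\]
Let $y^J$ minimize $f_b$ on the affine hull of $\Delta_J$. On the current
face $J$, the algorithm $\MIN$ returns $y^J$ if this vector is
nonnegative. If not, it permanently deletes from $J$ an index at which
$y^J$ is smallest. A \emph{run} is an execution with any $b$ and any
choices among ties.

\begin{definition}
A deletion in a run started on $J$ is \emph{safe} if the deleted
coordinate vanishes at the minimizer of $f_b$ over $\Delta_J$. The face
$J$ is \emph{safe} if no run started on $J$ has an unsafe first
deletion. For $k\ge1$, the matrix $A$ is \emph{$k$-safe} if no run
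started on $P$ has an unsafe deletion among its first $k$.
\end{definition}

In the terminology of \cite{K}, $A$ has \emph{full-start correctness} if
every run from $P$ returns the minimizer over $\Delta_P$. This is
equivalent to being $n$-safe. It has \emph{hereditary correctness} if the
same holds with every face in place of $P$. This is equivalent to safety
of all faces \cite[Theorem~3.1]{K}.

\subsection{Results and organization}
A \emph{circuit} $\Phi$ has a set $X$ of $m\ge1$ inputs and $g\ge1$
gates, one of which is the output. Each gate is any Boolean function of
two arguments, which are inputs or earlier gates and may coincide. The
depth $d$ is the largest number of gates on a path. A set $D$ is
\emph{accepted} if $D\subseteq X$ and $\Phi$ outputs $1$ on the indicator
vector of $D$.

\begin{theorem}\label{th:real}
From a circuit $\Phi$ one can construct in polynomial time a rational SPD
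matrix $A$, indexed by a set $P\supseteq X$ of size $n=m+4g+7$, such that
\begin{enumerate}
\item a face $P\setminus D$ is unsafe if and only if $D$ is accepted;
\item $A$ is $k$-safe if and only if no accepted set has fewer than $k$
elements.
\end{enumerate}
The entries of $A$ have $O(d^2\log n)$ bits. Both conclusions hold on an
open neighborhood of $A$ in the SPD cone.
\end{theorem}

Part (a) describes all $2^n-1$ faces: deleting any index outside $X$
gives a safe face. The theorem has a converse. Safety of a given face is
decidable in polynomial time \cite[Theorem~6.2]{K}, so the unsafe faces
of any rational matrix are described by a circuit of size polynomial in
its encoding length. Up to auxiliary coordinates and polynomial changes
of size, there is therefore no other restriction on the family of
unsafe faces.

With one more coordinate, a chosen part of this family becomes harmless
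to runs from the full simplex.

\begin{theorem}\label{th:hidden}
From a circuit $\Phi$ and an input $h\in X$ one can construct in
polynomial time a rational SPD matrix $A'$, indexed by a set
$P'\supseteq X$ of size $m+4g+8$, such that
\begin{enumerate}
\item a face $P'\setminus D$ is unsafe if and only if $D$ is accepted;
\item $A'$ is $k$-safe if and only if every accepted set with fewer than
$k$ elements contains $h$.
\end{enumerate}
\end{theorem}

For example, take the one-gate circuit that accepts the sets containing
$h$. For every $n\ge13$ it gives a matrix of order $n$ that has
full-start correctness and $2^{n-13}$ unsafe faces.

The next theorem gives the consequences for recognition, together with
the algorithm that they show to be nearly optimal.

\begin{theorem}\label{th:complexity}
The following hold for rational SPD matrices of order $n$ and binary
encoding length $L$.
\begin{enumerate}
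\item $k$-safety is decidable in time $n^{k-1}L^{O(1)}$, where the
exponent of $L$ does not depend on $k$.
\item For every fixed $k\ge1$, $k$-safety is P-complete under NC
reductions.
\item Failure of $k$-safety, with parameter $k$, is W[P]-complete.
\item Assume the Strong Exponential Time Hypothesis (SETH). For fixed
$k\ge4$ and $\eta>0$, $k$-safety is not decidable in time
$O(n^{k-1-\eta})$, even for entries of $O(\log^3n)$ bits.
\item It is DP-complete to decide whether a matrix has full-start
correctness without hereditary correctness. Hereditary correctness
remains coNP-hard on matrices promised to have full-start correctness.
\end{enumerate}
\end{theorem}

Section~\ref{sec:reach} proves Theorem~\ref{th:complexity}(a).
Section~\ref{sec:layer} reduces the safety test for a class of layered
matrices to a triangular recursion. Sections~\ref{sec:circuit}
and~\ref{sec:hidden} prove Theorems~\ref{th:real} and~\ref{th:hidden}.
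Section~\ref{sec:complexity} derives the lower bounds.

\subsection{Relation to earlier work}
The closest work is \cite{K}. Its Theorem~6.2 is the case $k=1$ of
Theorem~\ref{th:complexity}(a), obtained there from the theory of
$n$-step vectors (see \cite{PC}). Its Theorems~7.1 and~7.3 prove that
hereditary and full-start correctness are coNP-complete, by reduction
from CLIQUE. The unsafe face exhibited by that reduction has codimension
twice the number of vertices outside the clique, so it gives no lower
bound for a bounded number of deletions. We know of no earlier
classification of the intermediate problem.

Applying the first-step test to all faces of codimension less than $k$
does not decide $k$-safety. The example of \cite[Section~4]{K} is
$k$-safe for every $k$ and has an unsafe facet. One must know which
linear terms can reach a face. This is determined for one deletion in
\cite[Lemmas~3.2 and~3.3]{K}. Section~\ref{sec:reach} extends that
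argument, and the proof of \cite[Theorem~2.2]{K}, to every depth. The
rank-one term in Lemma~\ref{lem:guarded} is modeled on the same
five-coordinate example.

Two techniques come from elsewhere. Weighting gates by geometrically
decreasing factors goes back to Krentel~\cite{Kr}. Fearnley, Goldberg,
Hollender, and Savani~\cite{FGHS} use sums of squares with such weights,
and a backward recursion through the gates, to prove hardness of finding
KKT points of nonconvex quadratic programs. Our layered matrices are
weighted sums of squares of this kind. The input of our circuit,
however, is the choice of a face, and the encoded property quantifies
over every linear term. Second, the grouping of variables in the SETH
reduction is that of P\u{a}tra\c{s}cu and Williams~\cite{PW}.

\section{Reachable tasks after any number of deletions}\label{sec:reach}
We first collect the facts needed from \cite[Section~2]{K}. Vectors on a
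face are extended by zeros when convenient. With $A_J=A_{JJ}$, the
\emph{constrained inverse} is
\[
 Q_J=A_J^{-1}-\frac{A_J^{-1}\ee\ee\T A_J^{-1}}{\ee\T A_J^{-1}\ee}.
\]
It is positive semidefinite with kernel spanned by $\ee$, and its proper
principal blocks are positive definite. Also $Q_JA_Jx=x$ whenever
$\ee\T x=0$. The vector $y^J$ is an affine function of $b_J$ with
derivative $Q_J$. A point $x^*\in\Delta_J$ is optimal exactly when, for
some $\nu$, the vector $r=A_Jx^*-b_J-\nu\ee$ is nonnegative and vanishes
on $\supp x^*$. In that case
\begin{equation}\label{eq:kkt}
 y^J=x^*-Q_Jr.
\end{equation}
If $|J|\ge2$, $M=Q_J$, $I=J\setminus\{h\}$, and $c=M_{Ih}/M_{hh}$, then
\begin{equation}\label{eq:schur}
 Q_I=M_{II}-M_{hh}\,cc\T,\qquad y^J_I=y^I+y^J_h\,c .
\end{equation}
Finally, Theorems~2.2 and~2.3 of \cite{K} give
\begin{equation}\label{eq:test}
 J\text{ is safe}\iff
 \bigl((Q_J)_{RR}\bigr)^{-1}\ee\ge0
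 \text{ for all nonempty }R\subsetneq J.
\end{equation}

A \emph{state} is a pair $(J,C)$ consisting of a face $J$ and a set
$C\subseteq J$. For a given state, write $M=Q_J$ and let
$\chi\in\{0,1\}^J$ be the indicator vector of $J\setminus C$. The state
is \emph{safe} if no run started on $J$ with $y^J_C\ge0$ has an unsafe
first deletion. It is \emph{closed} if, for every $r\ge0$,
\[
 Mr\le0\text{ on }C\cap\supp r\quad\Longrightarrow\quad
 Mr\le0\text{ on }C.
\]
Every state $(J,\varnothing)$ is closed. A \emph{witness} is a vector
$r\ge0$ with
\[
 Mr\le\chi,\qquad \max_i(Mr)_i=1,\qquad (Mr)_j<1\quad(j\in\supp r).
\]

\begin{lemma}\label{lem:state}
For a closed state, the following are equivalent:
\begin{enumerate}
\item the state is safe;
\item whenever $r\ge0$ and $Mr\le\chi$ on $\supp r$, one has $Mr\le\chi$
on $J$;
\item there is no witness.
\end{enumerate}
The implication from (b) to (a) holds for every state.
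\end{lemma}
\begin{proof}
Assume (b). Let $y=x^*-Mr$ be as in \eqref{eq:kkt}, with $y_C\ge0$, and
let $h$ be a permitted deletion. Put $t=-y_h>0$. On $\supp r$ we have
$Mr=-y\le t\chi$. Applying (b) to $r/t$ gives $(Mr)_h\le t$, so
$x^*_h=y_h+(Mr)_h\le0$. This proves (a).

Suppose $r$ is a witness. The set $O=\{i:(Mr)_i=1\}$ is nonempty and
disjoint from $\supp r$. Let $x^*$ be uniform on $O$, and put
$b_J=A_Jx^*-tr$ with $t>0$. Then $x^*$ is optimal, and $y^J=x^*-tMr$ is
nonnegative on $C$. For large $t$ its smallest coordinates are negative
and lie in $O$, so the state is unsafe. Thus (a) implies (c).

Suppose $r$ violates (b). Closedness gives $Mr\le0$ on $C$. Hence
$t=\max_i(Mr)_i>1$, and $r/t$ is a witness. Thus (c) implies (b).
\end{proof}

\begin{lemma}\label{lem:lp}
For rational $A$, the existence of a witness for a given state is
decidable in polynomial time.
\end{lemma}
\begin{proof}
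Fix $i\in J\setminus C$, and for $Z\subseteq J$ put
\[
 \Pi(Z)=\{r\ge0:\ Mr\le\chi,\ (Mr)_i=1,\ r_Z=0\}.
\]
Start with $Z=\varnothing$. While $\Pi(Z)$ is nonempty and some
$j\notin Z$ has $(Mr)_j=1$ throughout $\Pi(Z)$, add $j$ to $Z$. A witness
in $\Pi(Z)$ must vanish at such a $j$, so no witness with $(Mr)_i=1$ is
lost. If the final polyhedron is empty, there is no such witness.
Otherwise choose in it, for each $j\notin Z$, a point with $(Mr)_j<1$.
The average of these points is a witness. Trying all $i$ takes $O(n^3)$
linear programs of polynomial encoding length.
\end{proof}

The next lemma shows that the conditions inherited from earlier
deletions are always sign conditions on a set of coordinates.

\begin{lemma}[Successor of a state]\label{lem:succ}
Let $(J,C)$ be closed and safe, with $|J|\ge2$ and $h\in J\setminus C$.
Put $I=J\setminus\{h\}$, $c=M_{Ih}/M_{hh}$, and
\begin{equation}\label{eq:child}
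 C'=\{i\in I:\ c_i=\chi_i\}.
\end{equation}
Then $(I,C')$ is closed. A vector $b_I$ extends to a vector $b_J$ for
which $y^J_C\ge0$ and $h$ is a permitted deletion if and only if
$y^I_{C'}\ge0$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:state}(b), applied to $e_h/M_{hh}$, gives $c\le\chi_I$.
With $b_I$ fixed, $t=-y^J_h$ takes every real value as $b_h$ varies. The
required conditions are $t>0$ and $y^J_I\ge-t\chi_I$. By
\eqref{eq:schur}, the latter reads $y^I+t(\chi_I-c)\ge0$. It holds for
some $t>0$ exactly when $y^I_{C'}\ge0$.

For closedness, let $r\in\RR^I$ be nonnegative, with $Q_Ir\le0$ on
$C'\cap\supp r$. Extend it to $\tilde r\in\RR^J$ by
$\tilde r_h=(t-M_{hI}r)/M_{hh}$. Then
\[
 (M\tilde r)_h=t,\qquad (M\tilde r)_I=Q_Ir+tc.
\]
For large $t$ we have $\tilde r\ge0$ and $M\tilde r\le t\chi$ on
$\supp\tilde r$. Indeed, this is the hypothesis on $C'$, and
$c_i<\chi_i$ on $I\setminus C'$. Lemma~\ref{lem:state}(b) now gives
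$M\tilde r\le t\chi$ everywhere. On $C'$ this says $Q_Ir\le0$.
\end{proof}

Define the \emph{state tree} of $A$ as follows. Its root is
$(P,\varnothing)$. A safe state $(J,C)$ with $|J|\ge2$ has one child
$(J\setminus\{h\},C')$ for each $h\in J\setminus C$, given by
\eqref{eq:child}. Other states are leaves. All states in the tree are
closed, by Lemma~\ref{lem:succ}.

\begin{proposition}\label{prop:tree}
The matrix $A$ is $k$-safe if and only if every state of depth less than
$k$ in its state tree is safe.
\end{proposition}
\begin{proof}
Let $(J,C)$ be reached from the root by the indices $h_1,\dots,h_l$.
Induction with Lemma~\ref{lem:succ} shows that $b_J$ extends to a linear
term permitting these initial deletions exactly when $y^J_C\ge0$. In
particular, the next deleted index cannot lie in $C$. Thus each run
follows a path of the tree until it stops or meets an unsafe state.

The ancestors of $(J,C)$ are safe. So for any such extension the first
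$l$ deletions are safe, and the minimizers over $\Delta_P$ and $\Delta_J$
coincide. Some run with this prefix therefore has an unsafe next
deletion exactly when $(J,C)$ is unsafe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}(a)]
We may assume $k\le n$. At most $kn^{k-1}$ states have depth less than
$k$. Each is computed by rational linear algebra and tested by
Lemmas~\ref{lem:state} and~\ref{lem:lp}.
\end{proof}

We will also use the following formula, valid for $R=\{i,j\}\subsetneq J$:
\begin{equation}\label{eq:pair}
 (M_{RR}^{-1}\ee)_i=(M_{jj}-M_{ij})/\det M_{RR}.
\end{equation}
If $J$ is safe and these numbers are positive for all $i\ne j$, then the
child of $(J,\varnothing)$ at $j$ is $(J\setminus\{j\},\varnothing)$. For
$|J|=2$ that conclusion is automatic, since $M_{ij}<0$.

\section{Layered matrices and their inverse row sums}\label{sec:layer}
We rewrite the vectors in \eqref{eq:test} in terms of $A$. Partition a
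face $J$ into nonempty sets $R$ and $E$. Put
$u_R=((Q_J)_{RR})^{-1}\ee$, $u_E=0$, and $x=Q_Ju_J$. Then $\ee\T x=0$,
and hence $Q_J(u_J-A_Jx)=0$. For some scalar $\mu$ we obtain
\begin{equation}\label{eq:var}
 x_R=\ee,\qquad x_{P\setminus J}=0,\qquad \ee\T x=0,\qquad
 u_J=(Ax+\mu\ee)_J,\qquad u_E=0 .
\end{equation}

Let $\ell:P\to\{0,\dots,H\}$ assign a \emph{level} to each index. Suppose
that $\omega$ is the only index of level $H$ and $o$ is the only index
of level $H-1$. Put $V=P\setminus\{o,\omega\}$. Let $W\in\RR^{P\times P}$
satisfy
\begin{equation}\label{eq:W}
 \begin{gathered}
 W_{ij}=0\quad\text{unless }\ell(j)<\ell(i),\\
 \sum_i|W_{ij}|\le\tfrac14\quad(j\in P),\qquad
 \sum_j|W_{ij}|\le\tfrac14\quad(i\in V).
 \end{gathered}
\end{equation}
The row bound is not imposed on $o$. For $0<\delta\le1/6$, define the
\emph{layered matrix}
\begin{equation}\label{eq:A}
 A=(I-W)\T\diag\bigl(\eps^{\ell(i)}\bigr)(I-W),\qquad
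 \eps=\frac{\delta}{36n^2}.
\end{equation}
It is SPD because $W$ is nilpotent.

Given disjoint sets $R,E$ and values $x_R\in[1,2]^R$, define their
\emph{profile} $\bar x$ in order of increasing level:
\[
 \bar x_i=x_i\ \ (i\in R),\qquad \bar x_i=(W\bar x)_i\ \ (i\in E),\qquad
 \bar x_i=0\ \text{ otherwise}.
\]
A \emph{unit profile} is one with $x_R=\ee$. Induction on the level
gives $|\bar x_i|\le2$ on $V$, and the column bound gives
$\|\bar x\|_1\le\ee\T x_R+\|\bar x\|_1/4$. Consequently
\begin{equation}\label{eq:profile}
 |(W\bar x)_i|\le\tfrac12\quad(i\in V),\qquad
 \|W\bar x\|_1\le\tfrac13\,\ee\T x_R .
\end{equation}

The next lemma shows that only row $o$ can fail the test
\eqref{eq:test}, and expresses that row through the profile. Values up
to $2$, the error allowed on $E$, and part (c) are needed only in
Section~\ref{sec:hidden}.

\begin{lemma}\label{lem:layer}
Let $R,E$ be disjoint and nonempty. Let $x$ be supported on $R\cup E$,
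with $x_R\in[1,2]^R$ and $\ee\T x=0$, and let $\bar x$ be the profile.
Suppose $u=Ax+\mu\ee$ satisfies $|u_j|\le\eps^{H+1}\|x\|_1$ for all
$j\in E$. Then the following hold.
\begin{enumerate}
\item $\|x\|_1\le6n$.
\item Each $i\in R$ has $u_i\ge\eps^H$, unless $i=o$ and $\omega\in E$.
In that case
\begin{equation}\label{eq:out}
 \bigl|\eps^{1-H}u_o-\bigl(x_o-(W\bar x)_o\bigr)\bigr|\le\delta/2 .
\end{equation}
\item Each $j\in E$ has $x_j-(Wx)_j\le1/6$. If $j\in E\cap V$ and $E$
contains an index of higher level, then $|x_j|\le2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\rho=\|x\|_1$, $\theta=6n\eps\rho$, and $v=x-Wx$. Then
$\|v\|_1\le5\rho/4$. From
$(Ax)_i=\eps^{\ell(i)}v_i-\sum_jW_{ji}\eps^{\ell(j)}v_j$ and
\eqref{eq:W},
\begin{equation}\label{eq:lead}
 |\eps^{-\ell(i)}(Ax)_i-v_i|\le\eps\rho\qquad(i\in P).
\end{equation}
Let $l$ be the highest level in $E$, let $E^*$ be the part of $E$ on
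that level, and put $\tau=\eps^{-l}\mu$. The hypothesis and
\eqref{eq:lead} give $|v_j+\eps^{l-\ell(j)}\tau|\le2\eps\rho$ for
$j\in E$. Taking $j\in E^*$ shows $|\tau|\le2\rho$. Thus
\begin{equation}\label{eq:v}
 |v_j+\tau|\le2\eps\rho\quad(j\in E^*),\qquad
 |v_j|\le4\eps\rho\quad(j\in E\setminus E^*).
\end{equation}

Let $U$ be the set of indices of level less than $l$. The vector
$x-\bar x$ vanishes outside $E$ and equals $v+W(x-\bar x)$ on $E$. Rows
of $W$ of level at most $l$ involve only columns in $U$. Hence
$\|(x-\bar x)_U\|_1\le4n\eps\rho+\|(x-\bar x)_U\|_1/4$, and so
\begin{equation}\label{eq:close}
 \|(x-\bar x)_U\|_1\le\theta,\qquad
 \sum_{\ell(i)\le l}|(Wx)_i-(W\bar x)_i|\le\theta/4 .
\end{equation}

Put $S=\ee\T x_R\in[1,2n]$, and let $\ee_{E^*}$ be the indicator vector
of $E^*$. Since $x=Wx+v$, the bounds \eqref{eq:profile}, \eqref{eq:v},
and \eqref{eq:close} give
\[
 \|x_E+\tau\ee_{E^*}\|_1\le S/3+\theta/4+4n\eps\rho\le S/3+\theta .
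\]
The entries of $x_E$ sum to $-S$. It follows that
\[
 \bigl|\,|E^*|\tau-S\,\bigr|\le S/3+\theta,\qquad
 \rho=S+\|x_E\|_1\le8S/3+2\theta .
\]
Now $2\theta=\delta\rho/(3n)\le\rho/9$, so $\rho\le3S\le6n$. This proves
(a), and yields
\begin{equation}\label{eq:small}
 \theta\le\delta\le\frac16,\qquad \eps\rho\le\frac1{36n},\qquad
 \tau\ge\frac1{2n}.
\end{equation}
In particular $\mu>0$.

For (b), let $i\in R$. If $\ell(i)>l$, then
$|(Ax)_i|\le2\eps^{l+1}\rho$, and
\[
 u_i\ge\eps^l(\tau-2\eps\rho)\ge\eps^l/(4n)\ge\eps^H .
\]
If $\ell(i)\le l$ and $i\in V$, then $v_i\ge1/2-\theta/4$ by
\eqref{eq:profile} and \eqref{eq:close}, and
\[
 u_i\ge(Ax)_i\ge\eps^{\ell(i)}(1/2-\theta/4-\eps\rho)\ge\eps^H .
\]
Otherwise $i\in\{o,\omega\}$ and $\ell(i)\le l$. Since $i\notin E$ is
alone on its level, this forces $i=o$, $\omega\in E$, and $l=H$. Then
$\eps^{1-H}u_o=\eps^{1-H}(Ax)_o+\eps\tau$. The left side of
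\eqref{eq:out} is therefore at most
$\eps\rho+\theta/4+2\eps\rho\le\delta/2$.

For (c), \eqref{eq:v} and $\tau>0$ give $v_j\le4\eps\rho\le1/6$ on $E$.
For $j\in E\cap V\cap U$ we have $|x_j|\le|\bar x_j|+\theta\le2/3$.
\end{proof}

\section{Realizing a circuit by unsafe faces}\label{sec:circuit}
It remains to choose $W$ so that the largest value of $(W\bar x)_o$ on a
face exceeds one exactly when the circuit accepts. This maximum is
computed by a recursion through decreasing levels, and we make that
recursion evaluate the circuit. Each gate has four coordinates, one for
each pair of argument values. Their total contribution to the maximum
does not depend on the arguments, and it drops if one of them is deleted.

\subsection{The construction}
Let $G$ consist of the pairs $(\gamma,\sigma)$, where $\gamma$ is a gate
and $\sigma\in\{0,1\}^2$. Put
\[
 V=X\cup G\cup\{z,w_1,w_2,w_3,w_4\},\qquad P=V\cup\{o,\omega\}.
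\]
Let $d(\gamma)\in\{1,\dots,d\}$ be the largest number of gates on a path
ending at $\gamma$. The levels are
\[
\begin{array}{c|cccccc}
 \text{index}&z&(\gamma,\sigma)&j\in X&w_i&o&\omega\\\hline
 \text{level}&0&d+1-d(\gamma)&d+1&d+2&d+3&H=d+4 .
\end{array}
\]
Set
\[
 N=16n,\qquad \alpha_\gamma=N^{-1-d(\gamma)},\qquad
 \delta=\tfrac12N^{-d-2},\qquad
 \kappa=\frac14\Bigl(1-\delta-\bigl(5+\tfrac1N\bigr)
 \sum_\gamma\alpha_\gamma\Bigr).
\]
Since $\sum_\gamma\alpha_\gamma\le g/N^2$, we have $1/5<\kappa<1/4$.

Introduce variables $a_i$ for $i\in X\cup G$. The \emph{signals} of the
inputs and gates are the affine functions
\[
 \xi_j=1-Na_j\quad(j\in X),\qquad
 \xi_\gamma=\alpha_\gamma^{-1}\sum_{\sigma:\,\gamma(\sigma)=1}
 a_{\gamma,\sigma}.
\]
Write $\gamma_1,\gamma_2$ for the arguments of $\gamma$, and
$\xi_{\rm out}$ for the signal of the output gate. Define affine
functions $p_j$, $j\in V$, by
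\begin{equation}\label{eq:p}
\begin{aligned}
 p_j&=-1/N\quad(j\in X),\qquad\qquad p_{w_i}=\kappa\quad(1\le i\le4),\\
 p_{\gamma,\sigma}&=\alpha_\gamma\Bigl(2\sum_{\nu=1}^2
 \bigl[\sigma_\nu+(1-2\sigma_\nu)\xi_{\gamma_\nu}\bigr]-1\Bigr),\\
 p_z&=\frac1N\sum_{i\in G}a_i+2\delta\,\xi_{\rm out}.
\end{aligned}
\end{equation}
The matrix $W$ records their coefficients:
\begin{equation}\label{eq:coef}
 p_j=W_{oj}-\sum_{i\in X\cup G}W_{ij}\,a_i\qquad(j\in V).
\end{equation}
All other entries of $W$ are zero.

We check \eqref{eq:W}. Each $p_j$ involves only variables of higher
level. A coefficient in $\xi_{\gamma_\nu}$ has modulus at most
$1/(N\alpha_\gamma)$, so the variables in $p_{\gamma,\sigma}$ have
coefficients of modulus at most $4/N$. Those in $p_z$ have coefficients
at most $2/N$. The constant terms other than $\kappa$ have modulus at
most $1/N$. Thus every entry except the four $W_{ow_i}=\kappa$ has
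modulus at most $1/(4n)$, and each of those four is alone in its column.
This proves \eqref{eq:W}. Let $A$ be the layered matrix \eqref{eq:A}.

\subsection{The value of a face}
For a face $J$ containing $o$ and $\omega$, let $\val(J)$ be the maximum
of $(W\bar x)_o$ over the unit profiles of partitions $J=R\cup E$ with
$o\in R$ and $\omega\in E$.

\begin{lemma}\label{lem:value}
Let $J=P\setminus D$ contain $o$ and $\omega$. If $D$ is accepted, then
$\val(J)=1+\delta$, attained by a partition with $w_1\in R$. Otherwise
$\val(J)\le1-\delta$.
\end{lemma}
\begin{proof}
In order of decreasing level, assign the values
\[
 a_j=\max(-p_j,0)\quad(j\in V\cap J),\qquad a_j=0\quad(j\in D).
\]
All signals are then Boolean. An input has $\xi_j=1$ if $j\in D$ and
$\xi_j=0$ otherwise. Suppose the argument signals of $\gamma$ are
Boolean. The sum over $\nu$ in \eqref{eq:p} is then the Hamming distance
from $\sigma$ to $(\xi_{\gamma_1},\xi_{\gamma_2})$. The four numbers
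$p_{\gamma,\sigma}$ are therefore
\begin{equation}\label{eq:four}
 -\alpha_\gamma,\quad\alpha_\gamma,\quad\alpha_\gamma,\quad3\alpha_\gamma,
\end{equation}
with the negative one at $\sigma=(\xi_{\gamma_1},\xi_{\gamma_2})$. If
that coordinate lies in $J$, then
$\xi_\gamma=\gamma(\xi_{\gamma_1},\xi_{\gamma_2})$. If it lies in $D$,
then $\xi_\gamma=0$. In both cases $\xi_\gamma$ is Boolean. It also
follows that $p_z\ge0$.

Write $p_j^+=\max(p_j,0)$, so that $p_j=p_j^+-a_j$ on $V\cap J$. The rows
of $W$ indexed by $z,w_1,\dots,w_4$ are zero. For any unit profile of
$J$, equation \eqref{eq:coef} therefore gives
\begin{align*}
 (W\bar x)_o&=\sum_{j\in V}p_j\bar x_j+\sum_{i\in V}a_i(W\bar x)_i\\
 &=\sum_{j\in V\cap J}p_j^+\bar x_j
   -\sum_{j\in V\cap J}a_j\bigl(\bar x_j-(W\bar x)_j\bigr).
\end{align*}
By \eqref{eq:profile}, $(W\bar x)_j\le\bar x_j\le1$ on $V\cap J$. So the
last expression is at most $\sum_{j\in V\cap J}p_j^+$. Equality holds for
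$R=\{o\}\cup\{j\in V\cap J:p_j>0\}$. Hence
\begin{equation}\label{eq:val}
 \val(J)=\sum_{j\in V\cap J}p_j^+ .
\end{equation}

For each gate put
\[
 T_\gamma=\sum_{\sigma:\,(\gamma,\sigma)\in J}
 \bigl(p_{\gamma,\sigma}^++a_{\gamma,\sigma}/N\bigr).
\]
By \eqref{eq:four}, $T_\gamma=(5+1/N)\alpha_\gamma$ when all four
coordinates lie in $J$. Otherwise $T_\gamma$ is smaller by at least
$\alpha_\gamma/N\ge2\delta$. If $z\in D$, then \eqref{eq:val} is at most
$4\kappa+\sum_\gamma T_\gamma\le1-\delta$. If $z\in J$, then
\[
 \val(J)=\kappa\,|J\cap\{w_1,\dots,w_4\}|+\sum_\gamma T_\gamma
 +2\delta\,\xi_{\rm out}.
\]
When $D$ contains some $w_i$ or meets $G$, this is at most
$(1+\delta)-2\delta$. When $D\subseteq X$, every gate is evaluated
correctly and the value is $1-\delta+2\delta\,\xi_{\rm out}$, with
$\xi_{\rm out}=1$ exactly if $D$ is accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
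Let $J=P\setminus D$, and apply Lemma~\ref{lem:layer} to the solutions of
\eqref{eq:var}. Every component of $u_R$ is positive, except possibly
$u_o$ when $o\in R$ and $\omega\in E$. If $D$ is not accepted, then
Lemma~\ref{lem:value} and \eqref{eq:out} make that component positive as
well. If $D$ is accepted, the maximizing partition has
$u_o\le-\eps^{H-1}\delta/2<0$. The test \eqref{eq:test} gives (a).

When $|R|=2$, \eqref{eq:profile} gives $(W\bar x)_o\le2/3$, so $u_R>0$ on
every face. By \eqref{eq:pair}, all states in the state tree have
$C=\varnothing$. An unsafe face of least codimension then occurs in the
tree, at depth equal to its codimension. Proposition~\ref{prop:tree}
gives (b). We have used only finitely many strict inequalities between
continuous functions of $A$, so both conclusions persist near $A$.

The entries of $W$ have common denominator $8N^{d+2}$, and
$1/\eps=72n^2N^{d+2}$ is an integer. Since $H=d+4$, the entries of $A$
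have $O(d^2\log n)$ bits. Every column of $W$ other than $z$ has at most
nine nonzero entries. Thus \eqref{eq:A} can be evaluated in time
\begin{equation}\label{eq:time}
 n^2(d\log n)^{O(1)} .
\end{equation}
This completes the proof.
\end{proof}

\section{Hiding unsafe faces from a full start}\label{sec:hidden}
We split $w=w_1$ into two coordinates $s,t$ and couple $s$ weakly to the
input $h$. Deleting $h$ will then force a sign condition on $s$ that
survives all further deletions of inputs.

Let $\widehat W$ be $W$ with the entry $W_{ow}=\kappa$ replaced by
$\kappa/2$. It satisfies \eqref{eq:W}. Let $\widehat A$ be its layered
matrix, with the same $n$, $\ell$, $\delta$, and $\eps$. Put
$P'=(P\setminus\{w\})\cup\{s,t\}$. Let $\pi:P'\to P$ send $s,t$ to $w$
and fix the other indices, and define $B$ by $Be_i=e_{\pi(i)}$. Set
\begin{equation}\label{eq:Aprime}
 A'=B\T\widehat AB+\lambda(e_s-e_h)(e_s-e_h)\T,\qquad
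 \lambda=\tfrac12\eps^{H+1}.
\end{equation}
The equations $Bx=0$ and $x_s=x_h$ force $x=0$, so $A'$ is SPD. It can
be computed in polynomial time, and it satisfies
\begin{equation}\label{eq:spring}
 A'(e_s-e_t)=\lambda(e_s-e_h).
\end{equation}
In this section, faces and constrained inverses refer to $A'$.

\subsection{The unsafe faces}
\begin{lemma}\label{lem:split}
A face $J=P'\setminus D$ is unsafe if and only if $D$ is accepted.
Moreover, $((Q_J)_{RR})^{-1}\ee>0$ for every two-element set
$R\subsetneq J$ other than $\{s,h\}$.
\end{lemma}
\begin{proof}
Singletons always pass the test \eqref{eq:test}, so let $|R|\ge2$. Let
$x$ and $u=A'x+\mu\ee$ solve \eqref{eq:var} for the partition
$J=R\cup E$. Put
\[
 \hat x=Bx,\qquad \hat u=\widehat A\hat x+\mu\ee,\qquad
 f=\lambda(x_s-x_h).
\]
Then
\begin{equation}\label{eq:lift}
 u_t=\hat u_w,\qquad u_s=\hat u_w+f,\qquad u_h=\hat u_h-f,\qquad
 u_i=\hat u_i\ \text{ otherwise}.
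\end{equation}
Let $\widehat E=\pi(E)$ and $\widehat R=\pi(R)\setminus\widehat E$. The
set $\widehat R$ is nonempty, because $R$ either contains an index other
than $s,t$ or equals $\{s,t\}$. The vector $\hat x$ is supported on
$\widehat R\cup\widehat E$, sums to zero, and has entries $1$ or $2$ on
$\widehat R$. In particular $\|\hat x\|_1\ge1$.

If $s,t\in E$, then $f=u_s-u_t=0$. Otherwise one of $x_s,x_t$ is $0$ or
$1$, so $|x_s|\le|\hat x_w|+1$. In both cases
$|f|\le\eps^{H+1}\|\hat x\|_1$. By \eqref{eq:lift}, $|\hat u_j|\le|f|$ on
$\widehat E$. Lemma~\ref{lem:layer} therefore applies to $\widehat A$ and
$\hat x$. Its part (a) gives $|f|<\eps^H$. Its part (b) then gives
$u_i>0$ for all $i\in R$ outside the following two cases.

\emph{Case 1: one of $s,t$ is $i$, and the other lies in $E$.}
Here $w\in\widehat E$. Row $w$ of $\widehat W$ is zero and
$\ell(w)>\ell(h)$. So Lemma~\ref{lem:layer}(c) gives $\hat x_w\le1/6$, and
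also $|x_h|\le2/3$ unless $h\in R$, in which case $x_h=1$. If $i=s$, then
$u_t=0$ and
\[
 u_s=f=\lambda(1-x_h)\ge0,
\]
with equality only if $h\in R$. If $i=t$, then $u_s=0$ and
\[
 u_t=-f=\lambda(1+x_h-\hat x_w)\ge\lambda/6>0 .
\]

\emph{Case 2: $i=o$ and $\omega\in E$.}
Here $u_o=\hat u_o$ is governed by \eqref{eq:out}. Let $\bar x$ be the
profile of $(\widehat R,\widehat E)$ under $\widehat W$, with values
$\hat x_{\widehat R}$. Let $\tilde x$ be the unit profile of
$(\widehat R\cup\{w\},\widehat E\setminus\{w\})$ under $W$. Column $w$
of either matrix is nonzero only in row $o$. The two profiles thus agree
on $V\setminus\{w\}$, and
\[
 (\widehat W\bar x)_o=(W\tilde x)_o-\kappa(1-\bar x_w/2).
\]
If $\{s,t\}\not\subseteq R$, then $\bar x_w\le1$. By
Lemma~\ref{lem:value} the right side is at most
$1+\delta-\kappa/2\le1-\delta$, so $u_o>0$. If $\{s,t\}\subseteq R$, then
$\bar x_w=2$ and $\pi(J)=P\setminus D$. Lemma~\ref{lem:value} gives
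$u_o>0$ when $D$ is not accepted. When $D$ is accepted, its maximizing
partition has $w\in R$. Replacing $w$ by $s,t$ gives a partition of $J$
with $u_o<0$.

The first assertion now follows from \eqref{eq:test}. For $|R|=2$, a zero
in Case~1 requires $R=\{s,h\}$. In Case~2, \eqref{eq:profile} gives
$(\widehat W\bar x)_o\le2/3$, so $u_o>0$.
\end{proof}

\subsection{Safety on the reachable tasks}
\begin{lemma}\label{lem:guarded}
If $h\in D\subseteq X$ and $J=P'\setminus D$, then the state $(J,\{s\})$
is safe.
\end{lemma}
\begin{proof}
Put $M=Q_J$, and let $T$ be $Q_{J\setminus\{s\}}$ bordered by a zero row
and column at $s$. As $h\notin J$, equation \eqref{eq:spring} gives
$A'_J(e_s-e_t)=\lambda e_s$. Hence $Me_s=(e_s-e_t)/\lambda$, and
\eqref{eq:schur} yields
\[
 M=T+\lambda^{-1}(e_s-e_t)(e_s-e_t)\T .
\]
We verify condition (b) of Lemma~\ref{lem:state}. Let $r\ge0$ satisfy
$Mr\le\chi$ on $\supp r$, where $\chi=\ee-e_s$. We have
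$(Mr)_s=(r_s-r_t)/\lambda$. This is nonpositive by hypothesis if $r_s>0$,
and trivially if $r_s=0$. So $r_s\le r_t$. It follows that $Tr\le Mr$ on
$J\setminus\{s\}$, with equality except possibly at $t$.

The face $J\setminus\{s\}$ is safe by Lemma~\ref{lem:split}.
Lemma~\ref{lem:state}(b) for the state $(J\setminus\{s\},\varnothing)$
therefore gives $Tr\le\ee$. This proves $(Mr)_j\le1$ for $j\ne s,t$. If
$r_t>0$, then $(Mr)_t\le1$ by hypothesis. If $r_t=0$, then $r_s=0$ and
$(Mr)_t=(Tr)_t\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hidden}]
Part (a) is in Lemma~\ref{lem:split}. On any face $J$ containing $s$ and
$t$, stationarity in the direction $e_s-e_t$ and \eqref{eq:spring} give
\begin{equation}\label{eq:memory}
 y^J_s-y^J_h=(b_s-b_t)/\lambda .
\end{equation}
The right side does not depend on $J$.

Suppose every accepted set with fewer than $k$ elements contains $h$.
Assume that a run from $P'$ makes its first unsafe deletion on
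$J=P'\setminus D$, with $|D|<k$. The global minimizer lies in $\Delta_J$,
so $J$ is unsafe. Hence $D$ is accepted and $h\in D$. When $h$ was
deleted, the current face contained $s$ and $t$, and coordinate $h$ was
smallest. By \eqref{eq:memory}, $b_s\ge b_t$. Applying
\eqref{eq:memory} on $J$, where $y^J_h=0$, gives $y^J_s\ge0$. This
contradicts Lemma~\ref{lem:guarded}, so $A'$ is $k$-safe.

Conversely, let $D$ be a smallest accepted set not containing $h$, and
suppose $|D|<k$. All faces properly containing $P'\setminus D$ are safe.
No pair containing an index of $D$ equals $\{s,h\}$. By
Lemma~\ref{lem:split} and \eqref{eq:pair}, deleting the indices of $D$ in
any order leads in the state tree to $(P'\setminus D,\varnothing)$. This
state is unsafe and has depth less than $k$. By
Proposition~\ref{prop:tree}, $A'$ is not $k$-safe.
\end{proof}

\section{Lower bounds for recognition}\label{sec:complexity}
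\begin{proof}[Proof of Theorem~\ref{th:complexity}(b)]
Membership in P is part (a). Deciding whether a circuit with given input
values outputs $0$ is P-complete \cite{La}. Replace the input values by
constant gates that read one dummy input. The new circuit accepts every
set or none. The matrix of Theorem~\ref{th:real} is thus $k$-safe exactly
when the original output is $0$. The construction uses only longest
paths in an acyclic graph and iterated sums and products of integers of
polynomial length. These are computable in NC.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}(c)]
We use two facts from \cite[Chapter~3]{FG}. A parameterized problem is
in W[P] if it is accepted in time $F(k)L^{O(1)}$ with at most
$F(k)\log L$ nondeterministic steps, for a computable $F$. Deciding
whether a circuit accepts a set of exactly $k$ inputs is W[P]-complete.

For membership, guess at most $k-1$ indices and follow them in the state
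tree, testing each state in polynomial time. Accept on meeting an unsafe
state. For hardness, given a circuit and $k$, add a polynomial-size
counter that rejects all sets of size other than $k$. The matrix of
Theorem~\ref{th:real} fails to be $(k+1)$-safe if a set of size $k$ is
accepted. Otherwise it even has hereditary correctness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}(d)]
SETH \cite{IP} asserts that for every $\zeta>0$ there is a $q$ such that
satisfiability of $q$-CNF formulas in $v$ variables cannot be decided in
time $O(2^{(1-\zeta)v})$. Take such a formula, with $O(v^q)$ distinct
clauses. As in \cite{PW}, split the variables into $k-1$ groups of size
at most $\lceil v/(k-1)\rceil$. Let $X$ contain one input for each
assignment to each group.

Let $\Phi$ accept $D$ if $D$ contains an assignment to every group, and
every clause is satisfied by some member of $D$. An accepted set with
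fewer than $k$ elements has exactly one member from each group. Such a
set exists precisely when the formula is satisfiable.

Build $\Phi$ from balanced trees of AND and OR gates. The matrix of
Theorem~\ref{th:real} then has order $n\le2^{v/(k-1)}v^{O(1)}$, and
$d=O(\log n)$. Its entries have $O(\log^3n)$ bits, and by
\eqref{eq:time} it is computed in time $n^2(\log n)^{O(1)}$. We may
assume $\eta\le1$, so that $k-1-\eta\ge2$. An $O(n^{k-1-\eta})$ test
would therefore decide satisfiability in time
\[
 2^{(1-\eta/(k-1))v}\,v^{O(1)}
\]
for every fixed $q$. This contradicts SETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}(e)]
The class DP consists of the intersections of a language in NP with a
language in coNP. Both correctness properties are in coNP
\cite[Theorems~7.1 and~7.3]{K}, which gives membership.

It is DP-complete to decide, for two formulas, whether $\varphi_1$ is
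satisfiable and $\varphi_2$ is not \cite{PY}. With a new variable $h$,
apply Theorem~\ref{th:hidden} to
\[
 \Phi=(h\wedge\varphi_1)\vee(\neg h\wedge\varphi_2).
\]
The matrix has full-start correctness exactly when $\varphi_2$ is
unsatisfiable. It has hereditary correctness exactly when both formulas
are unsatisfiable. This proves DP-hardness. If $\varphi_2$ is a fixed
contradiction, then every constructed matrix has full-start correctness,
and hereditary correctness is equivalent to unsatisfiability of
$\varphi_1$.
\end{proof}

\section*{Scope of the results}
All statements concern the irreversible rule $\MIN$, with arbitrary
linear terms and ties. The lower bounds apply to certifying that rule;
the quadratic programs themselves are convex. Our matrices use widely
separated scales, and we claim nothing for bounded condition number or
entries written in unary. Under SETH, the exponent of $k$-step
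recognition on entries of polylogarithmic length is determined up to an
additive constant independent of $k$. We have not determined that
constant.

\end{document}
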